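\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\samp}{\mathcal{S}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\e}{\epsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lhat}{\widehat{L}}

\title{Bayes Complexity vs Overfitting via a Single Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of G{\l}uch and Urbanke that bounds the
risk of a Bayesian learner by the sharp complexity of the target function. The
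proof has three steps: (i) swap a draw from the posterior with an independent
draw from the prior, (ii) condition on the latter being close to the target, and
(iii) apply Jensen's inequality once. The resulting inequality shows both that
the required temperature exists and that the posterior generalizes at this
temperature, with the original constant. The argument needs no PAC-Bayes bound,
divergence, variational principle or auxiliary notion of complexity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many guarantees for Bayesian learners are expressed through the mass that the
prior puts near the truth, see e.g.\ \citet{ggv}, \citet{zhang}, \citet{catoni}
and \citet{alquier}. \citet{gu} read this mass as a measure of how complex the
target function is, and use it to compare neural networks with linear schemes.
Their main theorem says that, at a suitable temperature, this complexity
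controls the gap between the true and the empirical loss. We ask how much
machinery the theorem requires. Our observation is that it follows from
comparing the learner's output with one extra draw from the prior.

Let $\{f_\theta : \theta\in\R^m\}$ be a class of real-valued functions, with
$f_\theta(x)$ jointly measurable in $(\theta,x)$, and let the prior $P$ be any
probability distribution on $\theta$. The sample
$\samp=((x_n,y_n))_{n=1}^N$ consists of $N$ independent draws from the
distribution $\dist$ given by
\[
x\sim\dist_x,\qquad y=g(x)+\eta,\qquad \eta\sim\mathcal N(0,\sigma_e^2),
\]
where $g$ is the target, $\sigma_e^2>0$, and $\eta$ is independent of $x$. The
loss is the quadratic loss clipped at $C>0$, that is,
$\ell(\theta,(x,y))=\min\{C,(y-f_\theta(x))^2\}$. We write
\begin{gather*}
L_\dist(\theta)=\E_{z\sim\dist}[\ell(\theta,z)],\qquad
L_\samp(\theta)=\frac1N\sum_{n=1}^N\ell(\theta,(x_n,y_n)),\\
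R_\samp(\theta)=\frac1N\sum_{n=1}^N(y_n-f_\theta(x_n))^2 .
\end{gather*}
Thus $L_\samp\le R_\samp$. For a distribution $Q$ on parameters, $L_\dist(Q)$ and
$L_\samp(Q)$ denote averages over $\theta\sim Q$. The posterior with temperature
$\sigma_y^2$ is formed with the unclipped loss:
\begin{equation}\label{eq:posterior}
Q_\lambda(d\theta)=\frac{e^{-\lambda R_\samp(\theta)}}{Z}\,P(d\theta),\qquad
Z=\int e^{-\lambda R_\samp}\,dP\in(0,1],\qquad \lambda=\frac{N}{2\sigma_y^2}.
\end{equation}
We also write it as $Q(\sigma_y^2)$. The value $\sigma_y^2=\infty$ corresponds to
$\lambda=0$ and $Q_0=P$.

\subsection{The PAC Bayes Route}\label{sec:earlier}

The proof of \citet[Appendix A]{gu} starts from a cited PAC-Bayes bound, which
controls the expected gap by the divergence $D(Q_\lambda\|P)$. To estimate the
divergence they introduce four auxiliary complexities and connect them by three
lemmas. One of these exchanges an expectation with a log-partition function; it
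is proved, for finitely supported distributions, by a chain of H\"older
inequalities. A separate analysis of the limit $\sigma_y^2\to0$ then provides the
temperature.

We know of no later proof written for this theorem, but the standard method for
oracle inequalities already shortens the original one, see \citet{zhang},
\citet{catoni} and \citet[Section 4]{alquier}. That method uses the
Donsker--Varadhan variational formula twice. The first use, together with
Hoeffding's lemma, gives the PAC-Bayes bound or its mutual information form
\citep{xu}. The second shows that $Q_\lambda$ minimizes
$\lambda\int R_\samp\,d\rho+D(\rho\|P)$ over all distributions $\rho$. One then
takes for $\rho$ the prior restricted to a ball around $g$ and computes its
divergence. This is the shortest earlier route known to us, and it is our point
of comparison.

Two more recent works are close to our argument. \citet{maurer} bounds an
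exponential moment under the posterior directly, and then estimates $Z$ from
below by the prior mass of hypotheses with small \emph{empirical} loss.
\citet{viallard} remove $Z$ from a single-draw PAC-Bayes bound by introducing a
second hypothesis, drawn from the prior. Both obtain bounds that hold with high
probability and depend on the sample. We borrow the second draw from
\citet{viallard}. In their bound it is a typical sample of the prior, and so it
may fit the data badly. We condition it on the rare event that it is close to
$g$, and the price of this conditioning is exactly the sharp complexity. The swap
identity \eqref{eq:swap} that we use is also known: it is the detailed balance
relation behind replica exchange Monte Carlo \citep{geyer,hukushima}, for the
inverse temperatures $\lambda$ and $0$.

\subsection{Hoeffding's Lemma}

The only concentration estimate we need concerns one fixed hypothesis. It is due
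to \citet{hoeffding}, and we recall the usual proof.

\begin{fact}\label{fact:hoeffding}
For every fixed $\theta$ and every $t\in\R$,
\[
\E_\samp\big[e^{t(L_\dist(\theta)-L_\samp(\theta))}\big]\le e^{t^2C^2/(8N)}.
\]
\end{fact}

\begin{proof}
Let $X=\ell(\theta,z)$ with $z\sim\dist$, and let $\psi(s)=\log\E[e^{s(\E X-X)}]$.
Then $\psi(0)=\psi'(0)=0$. Moreover $\psi''(s)$ is the variance of $X$ under an
exponentially tilted law on $[0,C]$, so it is at most $C^2/4$. Hence
$\psi(s)\le s^2C^2/8$. By independence, the expectation in the statement equals
$e^{N\psi(t/N)}$.
\end{proof}

\section{The Generalization Bound and Bayes Complexity}\label{sec:main}

We recall the notion of complexity and then state the theorem.

\paragraph{Contribution.} The definition and the theorem below are those of
\citet{gu}. Our contribution is a proof in which (i) the complexity enters
directly, as the cost of conditioning on an event, (ii) the normalizing constant
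$Z$ cancels and is never estimated, and (iii) one inequality yields both
assertions of the theorem.

\begin{definition}[Sharp complexity]\label{def:sharp}
Write $\|h\|^2=\E_{x\sim\dist_x}[h(x)^2]$. For $\e>0$ let
\[
\chi^\#(g,\dist_x,\e^2):=-\log P\{\theta:\|g-f_\theta\|^2\le\e^2\}.
\]
We abbreviate this to $\chi^\#(\e^2)$.
\end{definition}

In words, a draw from the prior lands within distance $\e$ of the target with
probability $e^{-\chi^\#(\e^2)}$. The proof of the following theorem is in
Appendix~\ref{apx:main}.

\begin{theorem}[\citealp{gu}]\label{thm:main}
Suppose that $L_\dist(P)\ge2\sigma_e^2$ and $g\in\supp(P)$, and let
$\beta\in(0,1]$. Then some $\sigma_{\mathrm{alg}}^2\in(0,\infty]$ satisfies
\begin{align}
\E_\samp\big[L_\samp(Q(\sigma_{\mathrm{alg}}^2))\big]&=(1+\beta)\sigma_e^2,
\label{eq:train}\\
\E_\samp\big[L_\dist(Q(\sigma_{\mathrm{alg}}^2))\big]&\le\sigma_e^2+
\left[\beta\sigma_e^2+\frac{C}{\sqrt2}
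\sqrt{\frac{\chi^\#(g,\dist_x,\beta\sigma_e^2)}{N}}\right].
\label{eq:test}
\end{align}
The value $\sigma_{\mathrm{alg}}^2$ is finite, except possibly when both
$\beta=1$ and $L_\dist(P)=2\sigma_e^2$.
\end{theorem}

\paragraph{Discussion of Assumptions.} The original statement leaves two points
implicit. The first is the topology in which the support is taken. We use the
distance of Definition~\ref{def:sharp}, so that $g\in\supp(P)$ means
$\chi^\#(\e^2)<\infty$ for all $\e>0$. One may instead ask that $g=f_{\theta^*}$
for some $\theta^*$ in the support of $P$ in $\R^m$. This implies our condition
whenever $\theta\mapsto f_\theta$ is continuous for $\|\cdot\|$, as it is for the
linear schemes and the ReLU networks on an interval studied by \citet{gu}.
Appendix~\ref{apx:omitted} shows that the theorem also holds under this second
reading when $f_\theta(x)$ is merely continuous in $\theta$ for each $x$.

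The second point is the range of $\sigma_{\mathrm{alg}}^2$. In the boundary case
$\beta=1$, $L_\dist(P)=2\sigma_e^2$, the prior itself satisfies \eqref{eq:train}.
Example~\ref{ex:boundary} in Appendix~\ref{apx:omitted} shows that no finite
temperature need do so. Any proof must therefore allow
$\sigma_{\mathrm{alg}}^2=\infty$ in this case.

\section{Why One Draw from the Prior Suffices}\label{sec:why}

Denote the expected empirical loss and the expected gap by
\[
\Lhat(\lambda):=\E_\samp[L_\samp(Q_\lambda)],\qquad
\Delta(\lambda):=\E_\samp[L_\dist(Q_\lambda)-L_\samp(Q_\lambda)].
\]
The proof rests on one lemma, which needs neither assumption of
Theorem~\ref{thm:main}.

\begin{lemma}[Gap versus fit]\label{lem:tradeoff}
For every $\lambda\ge0$ and every $\e>0$,
\begin{equation}\label{eq:tradeoff}
\frac{2N}{C^2}\,\Delta(\lambda)^2+\lambda\big(\Lhat(\lambda)-\sigma_e^2-\e^2\big)
\le\chi^\#(\e^2).
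\end{equation}
\end{lemma}

In words, the complexity pays for the gap and for the lack of fit together.
Dropping the first term shows that the empirical loss falls below
$(1+\beta)\sigma_e^2$ for large $\lambda$, which gives \eqref{eq:train} by
continuity. Choosing $\e$ so that the second term vanishes then gives
\eqref{eq:test}. A rearranged, one-sided form of \eqref{eq:tradeoff} appears near
the end of the proof of \citet{gu}, where it serves only the second purpose.

The idea behind the lemma is as follows. Draw $\theta$ from the posterior and
$\theta'$ from the prior. Weighting the pair by
$e^{\lambda(R_\samp(\theta)-R_\samp(\theta'))}$ exchanges their laws. After the
exchange $\theta$ is independent of the sample, so Fact~\ref{fact:hoeffding}
applies to it. And if $\theta'$ is conditioned to lie within $\e$ of $g$, the
logarithm of the weight has mean at least the second term of
\eqref{eq:tradeoff}.

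The standard route of Section~\ref{sec:earlier} passes from the gap to the
divergence, and from the divergence to the prior mass, with a variational
argument for each passage. Here one application of Jensen's inequality leads from
the gap to the prior mass, with no quantity in between.

\begin{note}
The proof gives slightly more than Theorem~\ref{thm:main}. It bounds the absolute
value of the expected gap at every solution of \eqref{eq:train}. It uses only the
mean and the variance of the noise. Finally, \eqref{eq:tradeoff} with
$\e^2=\beta\sigma_e^2/2$ places every solution of \eqref{eq:train} in the
explicit range $\lambda\le2\chi^\#(\beta\sigma_e^2/2)/(\beta\sigma_e^2)$.
\end{note}

\clearpage
\appendix

\section{Generalization bound}\label{apx:main}

\begin{proof}[Proof of Lemma~\ref{lem:tradeoff}]
We may assume that $\chi^\#(\e^2)<\infty$. Draw $\samp\sim\dist^N$, then
$\theta\sim Q_\lambda$, and, independently of both, $\theta'\sim P$. For
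$t\in\R$ put
\[
W:=t\big(L_\dist(\theta)-L_\samp(\theta)\big)
+\lambda\big(L_\samp(\theta)-R_\samp(\theta')\big).
\]

\emph{Swap.} For each fixed $\samp$, the definition \eqref{eq:posterior} gives
\begin{equation}\label{eq:swap}
e^{\lambda(R_\samp(\theta)-R_\samp(\theta'))}\,Q_\lambda(d\theta)\,P(d\theta')
=P(d\theta)\,Q_\lambda(d\theta').
\end{equation}
Use $L_\samp\le R_\samp$ in the second term of $W$, apply \eqref{eq:swap}, and
integrate out $\theta'$. Tonelli's theorem and Fact~\ref{fact:hoeffding} give
\begin{equation}\label{eq:moment}
\E[e^W]\le\int\E_\samp\big[e^{t(L_\dist(\theta)-L_\samp(\theta))}\big]\,P(d\theta)
\le e^{t^2C^2/(8N)}.
\end{equation}

\emph{Condition.} The event $B:=\{\|g-f_{\theta'}\|^2\le\e^2\}$ has probability
$e^{-\chi^\#(\e^2)}$ and is independent of $(\samp,\theta)$. The noise is centered
and independent of the input, so on $B$ we have
\[
\E[R_\samp(\theta')\mid\theta']=\sigma_e^2+\|g-f_{\theta'}\|^2\le\sigma_e^2+\e^2 .
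\]
The other terms of $W$ are bounded. Hence $W$ is integrable given $B$, and
\begin{align*}
t\Delta(\lambda)+\lambda\big(\Lhat(\lambda)-\sigma_e^2-\e^2\big)
&\le\E[W\mid B]\\
&\le\log\E[e^W\mid B] &&\text{By Jensen's inequality}\\
&\le\log\frac{\E[e^W]}{\prob(B)} &&\text{As } e^W\ge0\\
&\le\frac{t^2C^2}{8N}+\chi^\#(\e^2) &&\text{By \eqref{eq:moment}.}
\end{align*}
Taking $t=4N\Delta(\lambda)/C^2$ gives \eqref{eq:tradeoff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By bounded convergence, the ratio
$L_\samp(Q_\lambda)=\int L_\samp e^{-\lambda R_\samp}dP\big/\int e^{-\lambda R_\samp}dP$
is continuous in $\lambda\in[0,\infty)$. It lies in $[0,C]$, so its expectation
$\Lhat$ is continuous too. At one end,
$\Lhat(0)=L_\dist(P)\ge(1+\beta)\sigma_e^2$. At the other,
Lemma~\ref{lem:tradeoff} gives
$\Lhat(\lambda)\le\sigma_e^2+\e^2+\chi^\#(\e^2)/\lambda$ for $\lambda>0$. Since
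$\chi^\#(\e^2)<\infty$ for every $\e>0$,
\begin{equation}\label{eq:limit}
\limsup_{\lambda\to\infty}\Lhat(\lambda)\le\sigma_e^2 .
\end{equation}
So $\Lhat(\lambda)=(1+\beta)\sigma_e^2$ for some $\lambda\in[0,\infty)$. This is
\eqref{eq:train} with $\sigma_{\mathrm{alg}}^2=N/(2\lambda)$, and $\lambda=0$ is
possible only if $\beta=1$ and $L_\dist(P)=2\sigma_e^2$. For this $\lambda$ and
$\e^2=\beta\sigma_e^2$, the second term of \eqref{eq:tradeoff} vanishes. Thus
\[
|\Delta(\lambda)|\le\frac{C}{\sqrt2}\sqrt{\frac{\chi^\#(\beta\sigma_e^2)}{N}},
\]
and adding $\Lhat(\lambda)$ gives \eqref{eq:test}.
\end{proof}

\section{Omitted proofs}\label{apx:omitted}

This appendix justifies the two claims made in the discussion of assumptions.
Appendix~\ref{apx:main} does not depend on it.

\paragraph{Support in parameter space.} Suppose that $g=f_{\theta^*}$, that every
neighborhood of $\theta^*$ has positive prior mass, and that $f_\theta(x)$ is
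continuous in $\theta$ for each $x$. The support assumption was used only to
obtain \eqref{eq:limit}, so it is enough to prove that line. Fix $\samp$ and
$\delta>0$, and let $a=R_\samp(\theta^*)$. By continuity,
$p:=P\{R_\samp\le a+\delta\}>0$. Since $Z\ge pe^{-\lambda(a+\delta)}$,
\[
L_\samp(Q_\lambda)\le a+2\delta+C\,Q_\lambda\{R_\samp>a+2\delta\}
\le a+2\delta+Ce^{-\lambda\delta}/p .
\]
Hence $\limsup_{\lambda\to\infty}L_\samp(Q_\lambda)\le R_\samp(\theta^*)$. The
right-hand side has expectation $\sigma_e^2$, and $L_\samp(Q_\lambda)\le C$. The
reverse Fatou lemma now gives \eqref{eq:limit}.

\begin{example}[The boundary case]\label{ex:boundary}
Let $N=1$, $C>2\sigma_e^2$, $f_\theta\equiv\theta\in\R$, $g\equiv0$ and
$P=\mathcal N(0,s^2)$. With $\xi$ a standard Gaussian,
$L_\dist(P)=\E[\min\{C,(\sigma_e^2+s^2)\xi^2\}]$. This is continuous in $s$, is at
most $\sigma_e^2$ at $s=0$, and tends to $C$ as $s\to\infty$. Choose $s>0$ with
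$L_\dist(P)=2\sigma_e^2$. Both assumptions of Theorem~\ref{thm:main} then hold.

Fix $\samp$ and $\lambda>0$. For independent $\theta,\theta'\sim P$,
\[
2Z\big(L_\samp(Q_\lambda)-L_\samp(P)\big)=
\E_{\theta,\theta'}\Big[\big(L_\samp(\theta)-L_\samp(\theta')\big)
\big(e^{-\lambda R_\samp(\theta)}-e^{-\lambda R_\samp(\theta')}\big)\Big].
\]
As $N=1$, we have $L_\samp=\min\{C,R_\samp\}$. The product is therefore never
positive, and it is negative on the event
$R_\samp(\theta)<C<R_\samp(\theta')$, which has positive probability. Averaging
$L_\samp(Q_\lambda)<L_\samp(P)$ over $\samp$ gives $\Lhat(\lambda)<2\sigma_e^2$
for all $\lambda>0$. So for $\beta=1$ the only solution of \eqref{eq:train} is
$\sigma_{\mathrm{alg}}^2=\infty$.
\end{example}

\end{document}
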